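\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{paralist}
\usepackage{fullpage}

\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Le}[Def]{Lemma}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Bifix indicators and the supermodular order]{The occurrences of a word in random data increase in supermodular order with the bifix indicator, but those of a word with gaps need not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the sets of positions at which two patterns of the same shape occur in independent, uniformly distributed $L$-ary data. For words, these random sets are ordered in the supermodular order exactly when the bifix indicators are ordered componentwise. For patterns of any finite shape in $\Z^d$, the componentwise order is equivalent to the corresponding comparison for rank functions of families of subspaces, and to the convex order of all nonnegatively weighted occurrence counts. For every $L\geq2$, however, there are two words with gaps whose bifix indicators are ordered and whose occurrence sets violate the supermodular order. The comparison of these two patterns is thus a linear rank inequality which does not follow from submodularity.
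\end{abstract}

\section{Problem statement}

Throughout, $\Sigma=\{0,\dots,L-1\}$ with $L\geq 2$, and random data consist of independent, uniformly distributed letters of $\Sigma$.

\begin{Def}[Patterns and bifix indicators]
A pattern is a map $b\colon F\to\Sigma$, where the shape $F\subset\Z^d$ is finite and nonempty. If $d=1$ we call $b$ a word with gaps, and a word of length $n$ if $F=\{0,\dots,n-1\}$. The bifix indicator of $b$ is the function on $\Z^d$ given by
\[
h(g)=\begin{cases}
1 & \text{if } b(i)=b(i+g) \text{ whenever } i,\,i+g\in F,\\
0 & \text{otherwise.}
\end{cases}
\]
\end{Def}

For a word, $h_i:=h(n-i)$ with $1\le i\le n-1$ is the usual indicator of a bifix of length $i$. Primed symbols refer to a second pattern $b'$ of the same shape, and $h\le h'$ is meant pointwise.

\begin{Def}[Occurrence sets]
The pattern $b$ occurs at $x$ in the data $\omega$ if $\omega_{x+i}=b(i)$ for all $i\in F$. For a finite set $S\subset\Z^d$, we write $\Xi_S$ for the random set of those $x\in S$ at which $b$ occurs. If $b$ is a word, $N_k$ denotes the number of its occurrences in a random word of length $k$, and $P_k=\Pr(N_k\geq1)$.
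\end{Def}

\begin{Def}[Test functions]
A real function $f$ on the subsets of $S$ is supermodular if
\[
D_{xy}f(T):=f(T\cup\{x,y\})-f(T\cup\{x\})-f(T\cup\{y\})+f(T)\geq0
\]
for all $T\subset S$ and all distinct $x,y\in S\setminus T$. Equivalently, $f(T\cup U)+f(T\cap U)\geq f(T)+f(U)$ for all $T,U$. A linear rank function is a function $r(T)=\dim\sum_{x\in T}U_x$, where the $U_x$ are subspaces of a finite-dimensional vector space over some field.
\end{Def}

If $r$ is a linear rank function, then $-r$ is supermodular. The supermodular order compares random sets by the expectations of all supermodular functions. It is a standard way of saying that the points of one set cluster more than those of another, see \cite{MS}.

Schreiber \cite{Sch} proved that $h\le h'$ implies $P_k\geq P'_k$ for words. This concerns one supermodular function, $f(T)=\one[T=\emptyset]$, and intervals $S$. The implication cannot be reversed, so one may ask what the componentwise order says about the occurrence set as a whole. Our main theorem gives the answer.

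\begin{Th}\label{main}
Let $b$ and $b'$ be patterns of the same shape with $h\le h'$, and let $S$ be finite.
\begin{enumerate}[a)]
\item If $b$ and $b'$ are words, then
\begin{equation}\label{eq:sm}
\E f(\Xi_S)\le\E f(\Xi'_S)\quad\text{for every supermodular } f.
\end{equation}
\item For every shape, $\E r(\Xi_S)\geq\E r(\Xi'_S)$ for every linear rank function $r$. Moreover, for all weights $c_x\geq0$ and every convex $\varphi\colon\mathbb R\to\mathbb R$,
\[
\E\varphi\Big(\sum_{x\in\Xi_S}c_x\Big)\le\E\varphi\Big(\sum_{x\in\Xi'_S}c_x\Big).
\]
\item For every shape, \eqref{eq:sm} holds if the pair $(b(i),b'(i))$ takes at most $L$ different values.
\item For every $L\geq2$ there are words with gaps $b,b'$ of the same shape with $h\le h'$, and a finite set $S$, for which \eqref{eq:sm} is false.
\end{enumerate}
Conversely, for two patterns of the same shape, each of the three displayed or stated comparisons in a) and b), assumed for all finite $S$, implies $h\le h'$.
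\end{Th}

The main difficulty lies in part d). If $f$ violates \eqref{eq:sm} and $C$ is large, then $r(T)=f(\emptyset)-f(T)+C|T|$ is increasing and submodular, and $\E r(\Xi_S)<\E r(\Xi'_S)$. For this pair of patterns, part b) is therefore an inequality which holds for all families of subspaces but not for all polymatroids. The classical inequality of this kind is due to Ingleton \cite{Ing}. It also follows that b) cannot be proved in general by repeatedly replacing two occurrence sets with their union and their intersection, which is how we shall prove c).

If only the total count of a word is of interest, any two words of equal length can be compared. The criterion is the expected waiting time, which is $L^n+\sum_{i=1}^{n-1}h_iL^i$ by Nielsen's formula \cite{Nie}.

\begin{Th}\label{convex}
Let $b$ and $b'$ be words of length $n$. Then $\E\varphi(N_k)\le\E\varphi(N'_k)$ for all $k$ and all convex $\varphi$ if and only if $\sum_{i=1}^{n-1} h_iL^i\le\sum_{i=1}^{n-1} h'_iL^i$.
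\end{Th}

For example, the binary words $10001$ and $10010$ have the indicators $(h_1,\dots,h_4)=(1,0,0,0)$ and $(0,1,0,0)$. Their counts $N_k$ are ordered in the convex order, whereas their occurrence sets are not comparable in the supermodular order.

The closest earlier result is that of Guibas and Odlyzko \cite[Section 7]{GO}, see also \cite[Propositions 2.1 and 2.2]{CMRW}. For words of the same length it states that
\begin{equation}\label{eq:GO}
\sum_i h_iL^i\le\sum_i h'_iL^i\quad\Longrightarrow\quad P_k\geq P'_k\ \text{ for all } k.
\end{equation}
We use \eqref{eq:GO} for Theorem \ref{convex} only. Generating functions for the law of $N_k$ can be found in \cite{RS}. De Santis and Spizzichino \cite{DS} compare waiting times by coupling Markov chains, and Kulik and Szekli \cite{KS} study dependence orders for functionals of point processes. For general shapes, Chandgotia, Marcus, Richey and Wu \cite[Theorem 5.4]{CMRW} showed that $h=h'$ implies equal probabilities of avoidance, and they raised the problem of comparing patterns with $h\ne h'$. Avoidance corresponds to the case $r(T)=\min(1,|T|)$ of part b).

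Several of our tools have antecedents. Section \ref{sec:words} rests on the well-known renewal structure of the occurrences of a word. The proof of b) combines the semicontinuity of rank with the independence of product vectors attached to the points of a cube, a device familiar from Reimer's proof of the van den Berg--Kesten conjecture \cite{Rei}. Tensor products are used to derive rank inequalities in \cite{BGILPS}. The merging of letters in the proof of c) is the argument behind Rogers' theorem on unions of residue classes \cite[Chapter V]{HR}.

The example in d) is very large, and we have not tried to reduce it. We do not decide whether $h\le h'$ implies \eqref{eq:sm} when the shape is a full box of dimension $d\geq2$.

\section{A comparison formula for words}\label{sec:words}

For $I\subset S$ let $f_I(T)=\one[I\subset T]$. These functions span the space of all functions on the subsets of $S$. For distinct $x,y\notin T$ one has
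\begin{equation}\label{eq:DfI}
D_{xy}f_I(T)=\one\big[\{x,y\}\subset I\subset T\cup\{x,y\}\big].
\end{equation}

In this section $b$ and $b'$ are words of length $n$, and no relation between $h$ and $h'$ is assumed. Put $u_g=h(g)L^{-\min(g,n)}$ for $g\geq1$. If $x_1<\dots<x_r$, then the part of the window at $x_{i+1}$ which is covered by the earlier windows is already covered by the window at $x_i$. Hence
\begin{equation}\label{eq:product}
\Pr(b\text{ occurs at }x_1,\dots,x_r)=L^{-n}\prod_{i=1}^{r-1}u_{x_{i+1}-x_i}.
\end{equation}
Let $\Xi_{<x}$ have the law of $\Xi_S\cap(-\infty,x)$ given that $b$ occurs at $x$. Let $\Xi'_{>y}$ be independent of it and have the law of $\Xi'_S\cap(y,\infty)$ given that $b'$ occurs at $y$.

\begin{Le}\label{formula}
For every function $f$ on the subsets of $S$,
\[
\E f(\Xi'_S)-\E f(\Xi_S)=L^{-n}\sum_{\substack{x,y\in S\\ x<y}}(u'_{y-x}-u_{y-x})\;\E\, D_{xy}f\big(\Xi_{<x}\cup\Xi'_{>y}\big).
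\]
\end{Le}

\begin{proof}
By linearity we may take $f=f_I$. Both sides vanish if $|I|\le1$. Otherwise let $I=\{x_1<\dots<x_r\}$ and $g_i=x_{i+1}-x_i$. The set $\Xi_{<x}\cup\Xi'_{>y}$ has no element between $x$ and $y$. By \eqref{eq:DfI}, only the pairs $(x,y)=(x_j,x_{j+1})$ contribute to the right-hand side. By \eqref{eq:product} it equals
\[
L^{-n}\sum_{j=1}^{r-1}\Big(\prod_{i<j}u_{g_i}\Big)(u'_{g_j}-u_{g_j})\Big(\prod_{i>j}u'_{g_i}\Big)
=L^{-n}\Big(\prod_iu'_{g_i}-\prod_iu_{g_i}\Big),
\]
and this is the left-hand side.
\end{proof}

For $f(T)=\one[T=\emptyset]$ the expectations on the right are $\Pr(\Xi_{<x}=\emptyset)\Pr(\Xi'_{>y}=\emptyset)$. They are positive, since the letters to the left may all differ from the first letter of $b$, and those to the right from the last letter of $b'$. So if $h\le h'$ and $h\neq h'$, then $P_k>P'_k$ exactly for $k\geq n+\min\{g\geq1: h(g)<h'(g)\}$. This recovers the theorem of \cite{Sch}, where the index in the threshold $k_0$ has to be read as the shift $n-i$.

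\begin{proof}[Proof of Theorem \ref{convex}]
Let $Y_a$ be the number of occurrences of $b$ at the $a$ positions following a given occurrence, and put $u(z)=\sum_{g\geq1}u_gz^g$. By \eqref{eq:product},
\[
\sum_{a\geq0}\E\binom{Y_a}{r}z^a=\frac{u(z)^r}{1-z},
\]
and the same holds for the $a$ preceding positions. With $\Phi=u/(1+u)$ we obtain the identity of formal power series
\[
\Gamma(z,w):=\sum_{a\geq0}\E\big[w^{Y_a}\big]z^a=\frac1{(1-z)\big(1-(w-1)u(z)\big)}=\frac{\Gamma(z,0)}{1-w\Phi(z)}.
\]
The series $\Phi=1-(1-z)\Gamma(z,0)$ has the coefficients $\Pr(Y_{a-1}=0)-\Pr(Y_a=0)\geq0$.

For $j\geq0$ let $\varphi_j(t)=\max(j+1-t,0)$, and for $m\geq1$ let
\[
\delta_j(m)=\E\varphi_j(N'_{m+n-1})-\E\varphi_j(N_{m+n-1}).
\]
The function $f(T)=\varphi_j(|T|)$ satisfies $D_{xy}f(T)=\one[|T|=j]$. Lemma \ref{formula} with $S=\{1,\dots,m\}$ therefore gives
\[
\sum_{m,j}\delta_j(m)z^mw^j=L^{-n}z\big(u'(z)-u(z)\big)\Gamma(z,w)\Gamma'(z,w)
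=\frac{\sum_m\delta_0(m)z^m}{(1-w\Phi(z))(1-w\Phi'(z))},
\]
where the primes refer to $b'$. Now $\delta_0(m)=P_{m+n-1}-P'_{m+n-1}$. If $\sum h_iL^i\le\sum h'_iL^i$, these numbers are nonnegative by \eqref{eq:GO}, and hence so are all $\delta_j(m)$. On $\{0,\dots,m\}$, every convex function is an affine function plus a nonnegative combination of the $\varphi_j$. As $\E N_k=\E N'_k$, the convex order follows.

Conversely, $\varphi_0$ yields $P_k\geq P'_k$ for all $k$. The expected waiting time is $\sum_{k\geq0}(1-P_k)$, so Nielsen's formula gives $\sum h_iL^i\le\sum h'_iL^i$.
\end{proof}

\section{Systems of cylinders}

For other shapes there is no product formula like \eqref{eq:product}. We shall only keep track of which translates of a pattern are compatible.

\begin{Def}[Systems]
A system consists of a finite set $X$ of indices, a finite set $V$ of cells and, for each $x\in X$, a set $F_x\subset V$ with two assignments $a_x,a'_x\colon F_x\to\Sigma$. We put
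\[
A_x=\{\omega\in\Sigma^V:\omega|_{F_x}=a_x\},\qquad \Xi(\omega)=\{x\in X:\omega\in A_x\},
\]
and define $A'_x$ and $\Xi'(\omega)$ likewise. The system is nested if $A_x\cap A_y\neq\emptyset$ implies $A'_x\cap A'_y\neq\emptyset$. A pair $\{x,y\}$ is new if $A'_x\cap A'_y\ne\emptyset$ and $A_x\cap A_y=\emptyset$.
\end{Def}

Expectations refer to a uniformly distributed $\omega$. The translates of $b$ and $b'$ to the positions $x\in S$ form a system with $F_x=F+x$. In this system $A_x$ meets $A_y$ if and only if $h(y-x)=1$, so it is nested when $h\le h'$.

Cylinders which meet pairwise prescribe no cell in two different ways, and so they have a common point. Thus
\begin{equation}\label{eq:helly}
\Pr(I\subset\Xi)=\begin{cases}
L^{-|\bigcup_{x\in I}F_x|}&\text{if the }A_x,\ x\in I,\text{ meet pairwise,}\\
0&\text{otherwise,}
\end{cases}
\end{equation}
and similarly for $\Xi'$.

\begin{Th}\label{rank}
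In a nested system, $\E r(\Xi)\geq\E r(\Xi')$ for every linear rank function $r$.
\end{Th}

\begin{proof}
Let $r$ come from subspaces $U_x$ over a field $K$. After extending scalars we may assume that $K$ is infinite. Let $(e_a)_{a\in\Sigma}$ be the standard basis of $K^L$, and let $W=\bigotimes_{v\in V}K^L$. For $t\in K$ put $\ell_t(a,a')=(1-t)e_a+te_{a'}$. This vector is nonzero, because its coordinates add up to $1$. Define
\[
W_x(t)=\bigotimes_{v\in F_x}K\ell_t\big(a_x(v),a'_x(v)\big)\otimes\bigotimes_{v\notin F_x}K^L\subset W,
\qquad
\rho(t)=\dim\sum_{x\in X}W_x(t)\otimes U_x.
\]
Then $\dim W_x(t)=|A_x|$. Since $\rho(t)$ is the rank of a matrix with entries polynomial in $t$, we have $\rho(t)\geq\rho(1)$ for all but finitely many $t$.

The space $W_x(1)$ is spanned by the standard basis vectors $e_\omega$ with $\omega\in A'_x$. Therefore
\[
\sum_xW_x(1)\otimes U_x=\bigoplus_{\omega}\Big(Ke_\omega\otimes\sum_{x\in\Xi'(\omega)}U_x\Big),
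\qquad\text{so}\qquad \rho(1)=\sum_\omega r(\Xi'(\omega)).
\]

As the system is nested, for each $\omega$ the cylinders $A'_x$ with $x\in\Xi(\omega)$ meet pairwise. Choose a common point $\omega^*$ of them, arbitrarily if $\Xi(\omega)=\emptyset$, and put
\[
e_\omega(t)=\bigotimes_{v\in V}\ell_t(\omega_v,\omega^*_v).
\]
These vectors form a basis of $W$ for $t=0$, hence for all but finitely many $t$. If $\omega\in A_x$, then $\omega^*\in A'_x$ and so $e_\omega(t)\in W_x(t)$. For such $t$, counting dimensions shows that the $e_\omega(t)$ with $\omega\in A_x$ form a basis of $W_x(t)$. The above decomposition, taken in this basis, gives $\rho(t)=\sum_\omega r(\Xi(\omega))$. It remains to choose $t$ outside both exceptional sets.
\end{proof}

\begin{Le}\label{merge}
Suppose that in a nested system, for every cell $v$, the pair $(a_x(v),a'_x(v))$ takes at most $L$ values. Then $\E f(\Xi)\le\E f(\Xi')$ for every supermodular $f$.
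\end{Le}

\begin{proof}
At each cell, encode the pairs which appear there by distinct letters. This defines cylinders $A''_x$. Since the system is nested, $A''_x$ meets $A''_y$ exactly when $A_x$ meets $A_y$. By \eqref{eq:helly}, $\Xi''$ has the same law as $\Xi$.

The $A'_x$ arise from the $A''_x$ by two kinds of steps. One is a permutation of the letters at a cell, which does not change the law. The other replaces, at a cell $v$, every prescribed letter $\beta$ by a letter $\alpha\neq\beta$. To examine this step, fix $\omega$ outside $v$. Let $T$ and $U$ be the occurrence sets for $\omega_v=\alpha$ and $\omega_v=\beta$ before the step. After the step they are $T\cup U$ and $T\cap U$, and nothing changes for the other values of $\omega_v$. So $\E f$ does not decrease.
\end{proof}

\section{A nested system which violates the supermodular order}

It will be enough to check supermodularity on new pairs.

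\begin{Def}[Witnesses]
A witness for a nested system is a function $f$ such that $\E f(\Xi')<\E f(\Xi)$, and such that $D_{xy}f(T)\geq0$ whenever $\{x,y\}$ is new and the cylinders $A'_z$ with $z\in T\cup\{x,y\}$ have a common point.
\end{Def}

\begin{Le}\label{correct}
If a nested system has a witness, then it has a supermodular witness.
\end{Le}

\begin{proof}
Call $I$ neutral if $\Pr(I\subset\Xi)=\Pr(I\subset\Xi')$. By \eqref{eq:helly}, every pair which is not new is neutral, and so is every set whose primed cylinders have no common point. Let $f_0$ be the sum of the $f_I$ over all neutral $I$. Then $\E f_0(\Xi)=\E f_0(\Xi')$. By \eqref{eq:DfI} we have $D_{xy}f_0(T)\geq0$ always, and $D_{xy}f_0(T)\geq1$ in every case in which a witness $f$ may have $D_{xy}f(T)<0$. Hence $f+Cf_0$ is a supermodular witness for large $C$.
\end{proof}

\begin{Le}\label{condition}
Let $f$ be a witness for a nested system with index set $X$. Consider a second system, with index set $X\sqcup R$, which has the following properties.
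\begin{enumerate}[(i)]
\item It is nested and no new pair meets $R$. Among the indices in $X$, the same pairs of unprimed cylinders and the same pairs of primed cylinders meet as in the first system.
\item For some $R_0\subset R$, the events $\Xi\cap R=R_0$ and $\Xi'\cap R=R_0$ have the same positive probability. Conditionally on them, $\Xi\cap X$ and $\Xi'\cap X$ respectively have the same laws as in the first system.
\end{enumerate}
Then $T\mapsto f(T\cap X)\,\one[T\cap R=R_0]$ is a witness for the second system.
\end{Le}

\begin{proof}
By (ii), both expectations are multiplied by the same positive number. By (i), every new pair lies in $X$, and the second differences to be checked are either $0$ or among those which are nonnegative for $f$.
\end{proof}

Our witness will be an Euler characteristic. We shall arrange that many disconnected pairs of simplices, each counting $+1$, and even more octagons, each counting $-1$, appear as values of $\Xi'$. The building block is the following collection of points and subcubes of $\{0,1\}^4$, where $*$ marks a free coordinate.
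\[
\begin{array}{c|cc|c|cc}
i&E_i^+&E_i^-&o_i&Q_i^+&Q_i^-\\ \hline
1&{*}000&{*}111&0110&0{*}{*}0&011{*}\\
2&1{*}00&0{*}11&1010&10{*}0&{*}01{*}\\
3&11{*}0&00{*}1&1001&1{*}0{*}&{*}001\\
4&111{*}&000{*}&0101&{*}1{*}1&0{*}01
\end{array}
\]
The following properties can be read off the table.
\begin{enumerate}[(B1)]
\item $E_1^+,\dots,E_4^+,E_1^-,\dots,E_4^-$ are the consecutive edges of an octagon, which contains none of the points $o_i$.
\item $Q_i^\pm$ contains $o_i$ and no other $o_{i'}$.
\item $Q_i^\pm$ meets $E_i^\pm$ and does not meet $E_i^\mp$.
\item The free coordinate of $E_i^\pm$ is $i$. The sets of free coordinates of $Q_i^+$ and $Q_i^-$ are disjoint and do not contain $i$.
\end{enumerate}

\begin{Th}\label{system}
For every $L\geq2$ there is a nested system which has a witness.
\end{Th}

\begin{proof}
Let $L=2$ at first. We represent the elements of $\Z/4$ by $1,2,3,4$. Let $\Lambda$ be the set of axis-parallel lines in $(\Z/4)^5$, and let $\operatorname{dir}(l)$ be the unit vector parallel to $l\in\Lambda$. For $\theta\in\Theta:=(\Z/4)^\Lambda$ put
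\[
\sigma(\theta)=\sum_{l\in\Lambda}\theta_l\operatorname{dir}(l),
\qquad J(\theta)=\{\text{the five lines of $\Lambda$ through }\sigma(\theta)\}.
\]
The indices of the system are the triples $(\theta,j,\pm)$ with $j\in J(\theta)$. The cells are $V=\Lambda\times\{1,2,3,4\}$, so that $\{0,1\}^V$ is a product of copies of $\{0,1\}^4$, one for each line. For $x=(\theta,j,\pm)$, let $A_x$ be the product whose $l$-th factor is
\[
E_{\theta_j}^\pm\ \text{ if } l=j,\qquad
Q_{\theta_l}^\pm\ \text{ if } l\in J(\theta)\setminus\{j\},\qquad
\{o_{\theta_l}\}\ \text{ if } l\notin J(\theta).
\]
Let $\alpha_\theta$ be the point whose $l$-th component is the unit vector $e_{\theta_l}\in\{0,1\}^4$. We define $A'_x$ as the subcube through $\alpha_\theta$ with the same free cells as $A_x$.

The ten indices with a given $\theta$ form a \emph{star}. If $j\in J(\theta)$ and $\theta_j$ is varied, then $\sigma(\theta)$ runs through the line $j$. So $j$ stays in $J(\theta)$, and it is the only line common to two of the four resulting sets $J(\theta)$. The eight indices $(\theta,j,\pm)$ obtained in this way form a \emph{ring}. Every index lies in one star and in one ring, so there are $|\Theta|$ stars and $\frac54|\Theta|$ rings. For a ring $\rho$, let $\gamma_\rho$ be the point $\alpha_\theta$ with its $j$-th component replaced by $0000$. The points $\alpha_\theta$ and $\gamma_\rho$ will be called \emph{special}.

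\smallskip
\emph{Step 1. For $x\neq y$, the cubes $A_x$ and $A_y$ meet if and only if $x$ and $y$ lie in one star and have the same sign, or lie in one ring and their $j$-th factors are adjacent edges of the octagon.}

Suppose that the cubes of $x=(\theta,j,\cdot)$ and $y=(\eta,k,\cdot)$ meet. By (B1), the $j$-th factor of $A_y$ is not one of the points $o_i$, so $j\in J(\eta)$. Likewise $k\in J(\theta)$. If $l\notin J(\theta)\cap J(\eta)$, then one of the two $l$-th factors is a point $o_i$, and the other is such a point or a cube $Q^\pm_{i'}$. By (B2), $\theta_l=\eta_l$.

If $\sigma(\theta)=\sigma(\eta)$, then $\theta-\eta$ is supported on five lines of different directions and has image $0$ under $\sigma$. Hence $\theta=\eta$. If $\sigma(\theta)\neq\sigma(\eta)$, then $J(\theta)\cap J(\eta)=\{j\}=\{k\}$, and $x,y$ lie in one ring.

Within a star, the claim follows from (B3) and $E_i^+\cap E_i^-=\emptyset$. Within a ring, all $l$-th factors with $l\ne j$ contain $o_{\theta_l}$, so only the $j$-th factors matter.

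\smallskip
\emph{Step 2. The set $\Xi'(\alpha_\theta)$ is the star of $\theta$, and $\Xi'(\gamma_\rho)$ is the ring $\rho$.}

For $x=(\theta,j,\pm)$, the $j$-th factor of $A'_x$ is $\{0000,e_{\theta_j}\}$. For $l\neq j$, the $l$-th factor contains $e_{\theta_l}$, and by (B4) its coordinate $\theta_l$ is fixed to $1$. It therefore contains neither $0000$ nor another unit vector. This proves the claim.

\smallskip
By Steps 1 and 2 the system is nested. Call a pair \emph{marked} if it is new and lies in a star or in a ring. The marked pairs are the pairs of opposite signs in a star and the pairs of non-adjacent edges in a ring.

\smallskip
\emph{Step 3. If $\{x,y\}$ is marked, then $A'_x\cap A'_y$ consists of special points.}

We use (B4). For $x=(\theta,j,+)$ and $y=(\theta,k,-)$ with $j\neq k$, no cell is free in both cubes, so they meet only in $\alpha_\theta$. For $j=k$, exactly one cell is free in both, and the intersection is $\{\alpha_\theta,\gamma_\rho\}$, where $\rho$ is their ring. Finally, let $x=(\theta,j,\cdot)$ and $y=(\eta,j,\cdot)$ lie in a ring $\rho$, with $\theta\ne\eta$. Then $J(\theta)\cap J(\eta)=\{j\}$ and $\theta_j\neq\eta_j$. Again no cell is free in both cubes, and they meet only in $\gamma_\rho$.

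\smallskip
\emph{Step 4. The function
\[
f(T)=\sum_{\substack{I\subset T\\ I\text{ contains a marked pair}}}(-1)^{|I|}
\]
is a witness.}

No set $\Xi(\omega)$ contains a marked pair, so $\E f(\Xi)=0$. By Step 3, $f(\Xi'(\omega))=0$ unless $\omega$ is special. For $T\neq\emptyset$, the value $-f(T)$ is the sum of $(-1)^{|I|}$ over the subsets of $T$ without a marked pair. In a star these are the subsets of the two halves, and the sum is $0+0-1=-1$. In a ring they are the empty set, eight singletons and eight pairs, and the sum is $1-8+8=1$. Hence
\[
\E f(\Xi')=2^{-|V|}\Big(|\Theta|-\frac54|\Theta|\Big)<0.
\]

Now let $\{x,y\}$ be new and $T\cup\{x,y\}\subset\Xi'(\omega)$, where $x,y\notin T$. By \eqref{eq:DfI}, $D_{xy}f(T)$ is the sum of $(-1)^{|I|}$ over the sets $I$ with $\{x,y\}\subset I\subset T\cup\{x,y\}$ which contain a marked pair. If $\{x,y\}$ is marked, this sum is $\one[T=\emptyset]\geq0$. If it is not marked, then $\omega$ is not special by Step 2. By Step 3 the sum is then empty. This completes the case $L=2$.

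\smallskip
For $L>2$, read the same assignments over $\Sigma$. For every cell $v$ and every letter $a\geq2$, add an index whose two cylinders are both $\{\omega:\omega_v=a\}$. This cylinder meets $A_x$ if and only if $v\notin F_x$, and the same is true for $A'_x$. None of the added cylinders contains $\omega$ exactly when $\omega$ is binary. So Lemma \ref{condition} applies with $R_0=\emptyset$.
\end{proof}

\section{From systems to words with gaps}

It remains to realize a system by the translates of a single pair of patterns. The translates will prescribe many cells which do not belong to the system. We shall fix these cells by conditioning on further occurrences, called guards. A background of zeros will then rule out all unwanted bifixes.

\begin{Th}\label{embed}
If a nested system over $\Sigma$ has a witness, then there are words with gaps $b,b'$ over $\Sigma$ of the same shape, with $h\le h'$, and a finite set $S\subset\Z$, such that the system of their translates to $S$ has a witness.
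\end{Th}

\begin{proof}
Let $X=\{1,\dots,m\}$. We have $m\geq2$, and we may assume that every cell lies in some $F_x$. The \emph{type} of a cell of the patterns is the pair of letters which $b$ and $b'$ have there. We first work in a free abelian group $G$. Its basis consists of the cells $v\in V$, elements $s_1,\dots,s_m$, and the keys introduced below.

\smallskip
\emph{Step 1. Keys and guards.}
For $x\in X$ and $v\in F_x$, the patterns get a cell $v-s_x$ of type $(a_x(v),a'_x(v))$. The translate of these cells by $s_x$ contains the $v\in F_x$, with the desired letters. It also contains the \emph{stray cells} $v-s_z+s_x$ with $z\neq x$ and $v\in F_z$. Each stray cell determines $(v,z,x)$ and has the type of $v-s_z$.

To every stray cell we attach a \emph{family} of $m+2$ new basis elements $q_0,\dots,q_{m+1}$, called \emph{keys}, of the same type as the stray cell. We add five \emph{spare} families of type $(1,1)$, which are attached to nothing. Let $F^0$ consist of the cells $v-s_x$ and all keys.

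A \emph{guard} is an element $t-q$, where the \emph{target} $t$ and the key $q$ are chosen as follows. A stray cell is a target, and its key is the $q_0$ of its family. In every family, each $s_x+q_i$ with $x\in X$ and $0\le i\le m+1$ is a target. Its key is $q_x$ if $i\neq x$, and $q_{m+1}$ if $i=x$, taken from the same family. Let $R$ be the set of guards and $S=\{s_1,\dots,s_m\}\cup R$. We claim:
\begin{enumerate}[(G1)]
\item For $x\neq y$, the sets $F^0+s_x$ and $F^0+s_y$ have only the cells of $F_x\cap F_y$ in common.
\item The sets $F^0+r$ with $r\in R$ contain all cells of each $F^0+s_x$ outside $V$, and no cell of $V$.
\item If $r\in R$ and $s\in S$, the translates by $r$ and $s$ give the same type to every common cell.
\end{enumerate}

The description of the cells gives (G1). For a guard $r=t-q$, the set $F^0+r$ consists of $t$ and the cells $t-q+u$ with $u\in F^0\setminus\{q\}$. In each of the latter, $q$ is the unique key with a negative coefficient. No key has a negative coefficient in a cell of $F^0+s_x$. The targets are exactly the cells of the sets $F^0+s_x$ outside $V$, and each has the type of its key. This proves (G2), and (G3) for $s=s_x$.

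Two different guards $t-q$ and $\tilde t-\tilde q$ have different targets. A common cell of their translates must therefore be of the form $t-q+u=\tilde t-\tilde q+\tilde u$ with $q=\tilde q$. A key $q_0$ is used by at most one guard. Hence $t=s_x+q_i$ and $\tilde t=s_y+q_k$ with $q_i,q_k$ in the family of $q$. Moreover $i\neq k$, because for fixed $i$ different $x$ use different keys. Comparing coefficients gives $u=q_k$ and $\tilde u=q_i$, and these have the same type. This proves (G3).

\smallskip
\emph{Step 2. Two properties of the set $Z=F^0+S-S$.}
\begin{enumerate}[(Z1)]
\item If $g\in Z-F^0$ and $q+g\in Z$ for all keys $q$ of the spare families, then $g\in S-S$.
\item If $w\in Z+S$ and $w-r\in Z$ for all $r\in R$, then $w-s_x\in Z$ for all $x\in X$.
\end{enumerate}

Each element of $F^0\cup S$ involves the keys of at most one family. So there is a spare family which is not involved in $g$, respectively in $w$. Let $\psi$ be the endomorphism of $G$ which sends the keys of this family to $0$ and fixes the other basis elements. Let $\deg$ be the sum of the coefficients of these keys. Then $\psi(S)\subset S$, and $\deg$ vanishes on $S$.

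For (Z1), take a key $q$ of this family and write $q+g=u+s-\tilde s$ with $u\in F^0$ and $s,\tilde s\in S$. Then $\deg u=1$, so $\psi(u)=0$, and $g=\psi(s)-\psi(\tilde s)$. For (Z2), take a guard $r$ of this family with $\psi(r)=s_x$ and write $w-r=u+s-\tilde s$. Then $\deg u=0$, so $\psi(u)=u$, and $w-s_x=u+\psi(s)-\psi(\tilde s)\in Z$.

\smallskip
\emph{Step 3. Passing to $\Z$.}
Map the basis elements of $G$ to distinct powers of $100$. Give the two largest powers to the keys $q_1,q_2$ of one spare family, in decreasing order, and change the sign of the image of $q_2$. Each element of $F^0\cup S$ is a signed sum of at most four basis elements. So an equation with at most eight terms from $\pm(F^0\cup S)$ holds in $\Z$ only if it holds in $G$. Consequently (G1)--(G3), (Z1) and (Z2) remain true for the images, which we denote by the same letters.

Now $\max F^0=q_1$ and $\min F^0=q_2$ are spare keys. The guards $r_+=s_2+q_1-q_2$ and $r_-=s_1+q_2-q_1$ satisfy $r_-<s_x<r_+$ for all $x$. Choose $M$ such that $[-M,M]$ contains $S-S$, $Z+S-S$ and $Z+F^0-F^0$, and put
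\[
B=\big([-M,M]\cap\Z\big)\setminus Z,\qquad F=F^0\cup B.
\]
The union is disjoint, since $F^0\subset Z$. We define $b$ and $b'$ on $F$ by the types chosen on $F^0$ and by the type $(0,0)$ on $B$.

By the definition of $Z$, the sets $B+S$ and $F^0+S$ are disjoint. Thus the background causes no conflict between translates to $S$, and $B+S$ contains no cell of $V$. Together with (G1) and (G3), this shows that these translates form a system with property (i) of Lemma \ref{condition}, where $s_x$ plays the role of $x$. In particular,
\begin{equation}\label{eq:SS}
h(g)\le h'(g)\qquad\text{for } g\in S-S.
\end{equation}

\smallskip
\emph{Step 4. Every cell $w\in B+s_x$ lies in $B+r$ for some guard $r$.}

Suppose that $w\in Z+S$. Then $|w-r|\le M$ for all guards $r$. Since $w-s_x\notin Z$, (Z2) provides a guard with $w-r\notin Z$. Suppose instead that $w\notin Z+S$. Then $w-r\notin Z$ for all guards, and $|w-r|\le M$ holds for $r=r_+$ if $w\geq s_x$, and for $r=r_-$ otherwise.

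\smallskip
By (G2), (G3) and Step 4, occurrences at all guards fix every cell of $F+s_x$ outside $V$ to the letter required at $s_x$, and they leave the cells of $V$ free. This is true for $b$ and for $b'$. By \eqref{eq:helly}, the two events have the same positive probability. So property (ii) of Lemma \ref{condition} holds with $R_0=R$, and the translates to $S$ have a witness.

\smallskip
\emph{Step 5. We have $h\le h'$.}

Let $h'(g)=0$. By \eqref{eq:SS} we may assume that $g\notin S-S$. There are two cells of $F$ with difference $g$ at which $b'$ has different letters, and they cannot both lie in $B$. As $h$ and $h'$ are even functions, we may assume that $u\in F^0$ and $u+g\in F$ for some $u$. We claim that $q+g\in B$ for some spare key $q$.

If $g\in Z-F^0$, then $|q+g|\le M$ for all keys $q$, and (Z1) provides a spare key with $q+g\notin Z$. If $g\notin Z-F^0$, then $q+g\notin Z$ for all keys. In this case take $q=\min F^0$ if $g>0$, and $q=\max F^0$ if $g<0$. Then $q+g$ lies between $q$ and $u+g$, hence in $[-M,M]$. This proves the claim. Finally $b(q)=1$ and $b(q+g)=0$, so $h(g)=0$.
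\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem \ref{main}]
If $h\le h'$, then $u_g\le u'_g$ for all $g$. So part a) follows from Lemma \ref{formula}.

The first statement of b) is Theorem \ref{rank}. For the second, let the weights be integers at first and let $j\geq1$. Choose $\sum_x c_x$ vectors in general position in $\mathbb R^j$, and let $U_x$ be spanned by $c_x$ of them, using each vector once. The resulting rank function is $r(T)=\min(j,\sum_{x\in T}c_x)$. On a finite interval of nonnegative integers, every convex function is an affine function plus a nonnegative combination of the functions $t\mapsto-\min(j,t)$. The two weighted counts have the same mean, so the claim follows. Rational weights are covered by scaling, and real weights by continuity.

Part c) is Lemma \ref{merge}. Part d) follows from Theorem \ref{system}, Theorem \ref{embed} and Lemma \ref{correct}.

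For the converse, let $S=\{0,g\}$ with $g\neq0$. Take $f(T)=\one[T=S]$, or $r(T)=\min(1,|T|)$, or unit weights and $\varphi(t)=t(t-1)$. In each case the comparison says that $\Pr(\Xi_S=S)\le\Pr(\Xi'_S=S)$. By \eqref{eq:helly} this means $h(g)\le h'(g)$.
\end{proof}

\section{Summary of notation}

The table lists the symbols which are used in more than one section.

\begin{center}
\begin{tabular}{|c|l|}\hline
$\Sigma$, $L$ & the alphabet and its size\\ \hline
$b$, $F$ & a pattern and its shape\\ \hline
$h(g)$ & bifix indicator at the shift $g$; for words, $h_i=h(n-i)$\\ \hline
$S$, $\Xi_S$ & positions observed, and those among them at which $b$ occurs\\ \hline
$N_k$, $P_k$ & number of occurrences in $k$ letters, and $\Pr(N_k\geq1)$\\ \hline
$D_{xy}f$ & second difference of the set function $f$\\ \hline
$f_I$ & indicator of containing $I$\\ \hline
$X$, $V$ & indices and cells of a system\\ \hline
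$A_x$, $F_x$, $a_x$ & a cylinder, the cells it fixes, and their letters\\ \hline
$\Xi(\omega)$ & indices of the cylinders which contain $\omega$\\ \hline
$h'$, $\Xi'$, $A'_x$, \dots & the same objects for the second pattern or assignment\\ \hline
\end{tabular}
\end{center}

\end{document}
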